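\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{remark}[tm]{Remark}
\newtheorem{proposition}[tm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Error exponents of volatility estimation]{Entropy and the exact error exponents of volatility estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G20; Secondary 60F10, 62B10, 62M09.}
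\keywords{volatility estimation, microstructure noise, error exponent, Kunitomo--Sato likelihood, Shannon--McMillan theorem.}

\begin{abstract}
We determine how small the error probabilities of a volatility estimator can be when a semi-martingale is observed $n$ times with noise. First, we characterize the attainable error exponents at speed $\sqrt n$ by one concave functional of the volatility path. This gives the exact minimax exponent, in closed form for the integrated volatility. Second, we show that a trimmed Kunitomo--Sato likelihood attains these exponents in the presence of leverage and jumps. It does not use the noise density, which is only required to have finite Fisher information. Third, we identify the functional as an entropy, by a Shannon--McMillan theorem valid for every semi-martingale.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Error probabilities under micro-structure noise}
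The volatility $\sigma$ of a semi-martingale is determined by a single path, but micro-structure noise hides the fine scales on which it is read off. With $n$ observations on $[0,1]$ and Gaussian noise of variance $\nu$, efficient estimators satisfy
\begin{equation}\label{clt}
n^{1/4}\Big(T_n-\int_0^1\sigma_t^2\,\dd t\Big)\to N\Big(0,\,8\sqrt\nu\int_0^1|\sigma_t|^3\,\dd t\Big).
\end{equation}
See A.~Gloter and J.~Jacod \cite{GJ} and M.~Rei\ss{} \cite{R} for deterministic volatility, and \cite{BHMR,AB} for several dimensions and for stochastic volatility.

The convergence \eqref{clt} does not give the size of the probability of an error of fixed magnitude $\ve$. That probability decides, for example, how many assets can be handled at once. The theory of large volatility matrices therefore rests on bounds of the form $C\exp(-c\sqrt n\,\ve^2)$ for particular estimators \cite{FLY,TWZ,FK}, where the constant $c$ is not sharp. Exact exponents are known for the realized volatility without noise \cite{DGW,KO}. To our knowledge, the best exponent under noise has not been determined.

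Our starting point is the paper \cite{ANW} of J.~Akahori, R.~Namba and A.~Watanabe. They derive both the estimator of N.~Kunitomo and S.~Sato \cite{KSK} and that of P.~Malliavin and M.~E.~Mancino from a Gaussian working likelihood, the Kunitomo--Sato (KS, for short) likelihood. They adjust it for the noise in the initial observation, and they close by calling for an entropy argument that extends the approach. Limit theorems for the adjusted estimator, at rates slower than $n^{1/4}$, have since been proved by R.~Okamoto \cite{O}.

In the present paper, we give such an argument and use it to solve the problem of error exponents. Here is the simplest case of the result. Let $\I$ be the Fisher information of the noise, and let $\sigma^2$ range over an $L^1$-compact class of paths with values in $[\sigma_-^2,\sigma_+^2]$ which contains the constants. Then the smallest worst-case probability of missing $\int_0^1\sigma_t^2\,\dd t$ by $\ve\le(\sigma_+^2-\sigma_-^2)/2$ or more is
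\begin{equation}\label{headline}
\exp\left\{-\sqrt n\left(\frac{\sqrt{\I}\,\ve^2}{2\big(\sigma_++\sqrt{\sigma_+^2-2\ve}\big)^3}+o(1)\right)\right\}.
\end{equation}
Nothing better is possible even for deterministic volatility and a known noise density. Nothing is lost if the volatility is rough and depends on the price, the price jumps, and the noise density is unknown and has no moments.

The paper is arranged as follows. Section \ref{sec:main} states the problem and the main theorems. In Section \ref{sec:KS}, we construct the estimator from a KS likelihood. Section \ref{sec:conv} proves that it cannot be improved. In Section \ref{sec:ent}, we show that the functional behind \eqref{headline} is the entropy carried by the observations. Section \ref{conc} is a concluding remark.

\section{The error exponents}\label{sec:main}

\subsection{The Problem}
Let $X$ be an $\R^d$-valued semi-martingale on $[0,1]$ with filtration $\{\F_t\}$. Let $\Sigma_t$ be the density of the absolutely continuous part of $\langle X^c\rangle$. After enlarging the probability space, we may write
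\begin{equation}\label{model}
X_t=\int_0^t\Sigma_u^{1/2}\,\dd W_u+Z_t,
\end{equation}
where $W$ is a Wiener process and $Z$ is a semi-martingale with singular $\langle Z^c\rangle$. We observe
\[
Y_i=X_{i/n}+v_i,\qquad i=0,1,\dots,n,
\]
where the $v_i$ are i.i.d., independent of $\F_1$, with a density $f$. Our only assumption on $f$ is that its Fisher information is finite:
\begin{equation}\label{fisher}
\sqrt f\in H^1(\R^d),\qquad \I:=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top\,\dd y .
\end{equation}
The matrix $\I$ is then positive definite. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|_p$ for the norm of $L^p[0,1]$, and $I_d$ for the identity matrix.

For the estimation problem we fix the following objects.
\begin{enumerate}[{\bf (a)}]
\item A positive function $\gamma$ with $\gamma(h)\to0$ as $h\to0$. We denote by $\X$ the class of all processes \eqref{model}, on any filtered space, such that
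\[
\PP\Big(\sup_{0\le u\le h}|Z_{t+u}-Z_t|>\gamma(h)\sqrt h\,\Big|\,\F_t\Big)\le\gamma(h),\qquad 0\le t<t+h\le1 .
\]
\item A set $\A$ of paths, compact in $L^1$, with values in the set of symmetric matrices $\K=\{a:\kappa^{-1}I_d\le a\le\kappa I_d\}$.
\item A continuous functional $\Psi:\A\to\R^{d'}$, and $\ve>0$ such that
\[
\mathcal P_\ve:=\{(a,c)\in\A^2:|\Psi(a)-\Psi(c)|_\infty\ge2\ve\}\ne\emptyset .
\]
\end{enumerate}
We wish to estimate the random vector $\Psi(\Sigma)$ within $\ve$. The main example is the integrated volatility matrix, possibly with a bounded weight.

For a suitable $\gamma$, the class $\X$ contains all It\^o semi-martingales whose drift is bounded by a given constant and whose jump intensity is dominated by a given L\'evy measure. Indeed, on an interval of length $h$, jumps larger than $\delta$ occur with probability $O(h)$, their compensator contributes $O(h)$, and the compensated smaller jumps have variance at most $h$ times a quantity that vanishes with $\delta$. The set $\A$ may be a H\"older ball of any exponent, or a ball of functions of bounded variation. The dependence between $\Sigma$ and $W$ is unrestricted.

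For $a\in\A$, let $\PP_a$ denote the model with deterministic volatility $\Sigma=a$ and $Z=0$, and let $p_n^a$ be the density of the observations in it.

\subsection{The attainable exponents}
Let us put
\begin{equation}\label{S}
\Phi_\I(a):=\frac12\tr\big(\I^{1/2}a\,\I^{1/2}\big)^{1/2},\qquad S_\I(a):=\int_0^1\Phi_\I(a_t)\,\dd t
\end{equation}
for a matrix and for a path, respectively. The functional $S_\I$ is concave, and we consider its Jensen gap
\[
D^\I_s(a,c):=S_\I\big(sa+(1-s)c\big)-sS_\I(a)-(1-s)S_\I(c),\qquad 0\le s\le1 .
\]
An estimator can be made more reliable at one volatility path at the expense of another. The main theorem describes this trade-off exactly.

\begin{tm}\label{main}
Let $r:\A\to[0,\infty)$ be continuous. There are estimators $T_n^*$, which do not depend on $f$, such that the following are equivalent for every $f$ satisfying \eqref{fisher}.
\begin{enumerate}[{\rm (i)}]
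\item Some estimators $T_n$, possibly depending on $f$, satisfy
\[
\limsup_{n\to\infty}\frac1{\sqrt n}\log\PP_a\big(|T_n-\Psi(a)|_\infty\ge\ve\big)\le-r(a)\quad\text{for each }a\in\A .
\]
\item For each $(a,c)\in\mathcal P_\ve$ there is $s\in[0,1]$ such that
\[
(1-s)\,r(a)+s\,r(c)\le D_s^\I(a,c).
\]
\item We have
\[
\sup_{X\in\X}\E\Big[e^{\sqrt n\,r(\Sigma)};\ |T_n^*-\Psi(\Sigma)|_\infty\ge\ve,\ \Sigma\in\A\Big]\le e^{o(\sqrt n)} .
\]
\end{enumerate}
\end{tm}

\begin{tm}\label{minimax}
Put $\mathcal E(\ve):=\min_{(a,c)\in\mathcal P_\ve}\max_{0\le s\le1}D_s^\I(a,c)$. Then
\[
\lim_{n\to\infty}\frac1{\sqrt n}\log\,\inf_{T_n}\,\sup_{X\in\X}\PP\big(|T_n-\Psi(\Sigma)|_\infty\ge\ve,\ \Sigma\in\A\big)=-\mathcal E(\ve).
\]
The infimum is over all estimators, including those that depend on $f$. The exponent is attained for every $f$ by the estimators $T_n^*$ associated with $r\equiv0$.
\end{tm}

Both theorems are proved in Section \ref{sec:proof}.

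\subsection{The integrated volatility}
The next computation yields \eqref{headline}.

\begin{proposition}
Let $d=1$ and $\Psi(a)=\int_0^1a_t\,\dd t$. Suppose that the paths in $\A$ take values in $[\sigma_-^2,\sigma_+^2]$ and include all constants in this interval. Then, with $\sigma_\ve:=\sqrt{\sigma_+^2-2\ve}$, we have
\[
\mathcal E(\ve)=\frac{\sqrt\I\,\ve^2}{2(\sigma_++\sigma_\ve)^3}.
\]
\end{proposition}

\begin{proof}
Put $g_s(x,y)=\sqrt{sx+(1-s)y}-s\sqrt x-(1-s)\sqrt y\ge0$. Since $x^{-1/2}$ is convex, $g_s(x,x+\delta)$ decreases in $x$. Hence $g_s(x,y)\ge G_s((y-x)^+)$ for $x,y\le\sigma_+^2$, where $G_s(\delta):=g_s(\sigma_+^2-\delta,\sigma_+^2)$. For $x\le y$ we have
\[
4\,\partial_x^2g_s(x,y)=sx^{-3/2}-s^2\big(sx+(1-s)y\big)^{-3/2}\ge0 .
\]
So $G_s$ is convex, and it is nondecreasing because $G_s\ge0=G_s(0)$. If $\int(c-a)\ge2\ve$, Jensen's inequality gives $D_s^\I(a,c)\ge\frac12\sqrt\I\,G_s(2\ve)$, with equality for the constant pair $(\sigma_\ve^2,\sigma_+^2)$. Finally,
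\[
\max_sG_s(2\ve)=\frac{(\sigma_+-\sigma_\ve)^2}{4(\sigma_++\sigma_\ve)}=\frac{\ve^2}{(\sigma_++\sigma_\ve)^3}.\qedhere
\]
\end{proof}

\begin{remark}
As $\ve\to0$, we have $\mathcal E(\ve)\sim\ve^2/(2\cdot8\,\I^{-1/2}\sigma_+^3)$. For Gaussian noise $\I=1/\nu$, and the variance in \eqref{clt} reappears. Every other noise of variance $\nu$ has $\I>1/\nu$ and thus a strictly larger exponent, however heavy its tails are.
\end{remark}

\begin{remark}
Theorem \ref{minimax} gives a sharp threshold for the number of assets. Suppose that $\lceil e^{\lambda\sqrt n}\rceil$ processes in $\X$, with volatilities in $\A$, are observed with noise density $f$. If $\lambda<\mathcal E(\ve)$, a union bound shows that all estimates are within $\ve$ with probability tending to one. If $\lambda>\mathcal E(\ve)$, take independent processes, and let a fair coin assign to each of them one member of an extremal pair $(a,c)$. By \eqref{two} below, the probability that all estimates are within $\ve$ then tends to zero for any method.
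\end{remark}

\section{A KS likelihood function for unknown noise}\label{sec:KS}

\subsection{Blocks}
Fix an integer $L\ge1$ and put
\[
N=\lfloor L\sqrt n\rfloor,\qquad B=\lfloor n/N\rfloor,\qquad t_b=bN/n .
\]
For $0\le b<B$, the $b$-th block consists of the indices $bN+j$, $0\le j<N$. The remaining indices form the block $B$. We denote by $Y^{[b]}$ the observations in the $b$-th block, and we set
\[
X^{(b)}(u):=\sqrt N\,(X_{t_b+uN/n}-X_{t_b}),\qquad0\le u\le1,
\]
and likewise for other processes. Then $w_b:=(\sqrt n/N)W^{(b)}$ is a standard Wiener process independent of $\F_{t_b}$.

Write $f(y|x)=f(y-x)$ and, for a path $h$ on $[0,1]$,
\[
f_N(y|x,h):=\prod_{j=0}^{N-1}f\big(y_j\,\big|\,x+N^{-1/2}h(j/N)\big).
\]
Given $\F_1$, the blocks are independent and $Y^{[b]}$ has density $f_N(\cdot|X_{t_b},X^{(b)})$. By \eqref{fisher},
\begin{equation}\label{hell}
\int\Big(\sqrt{f(y|x)}-\sqrt{f(y|x')}\Big)^2\dd y\le\tfrac14|\I|\,|x-x'|^2 .
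\end{equation}
The squared Hellinger distance is subadditive over products, and so
\begin{equation}\label{tv}
\int|f_N(y|x,h)-f_N(y|x,g)|\,\dd y\le2\wedge|\I|^{1/2}\|h-g\|_\infty .
\end{equation}

The function $\Phi$ will enter through determinants. For $\theta\in\{0,\frac12\}$ and $\Gamma,a\ge0$, put $\lambda_l=(l-\theta)\pi/L$ and
\[
\Phi_\Gamma^{L,m,\theta}(a):=\frac1{2L}\sum_{l=1}^m\log\det\big(I_d+\lambda_l^{-2}\Gamma^{1/2}a\,\Gamma^{1/2}\big).
\]
An eigenvalue $x$ of $\Gamma^{1/2}a\Gamma^{1/2}$ contributes a Riemann sum for
\[
\frac1{2\pi}\int_0^\infty\log(1+x\lambda^{-2})\,\dd\lambda=\frac{\sqrt x}2 .
\]
The integrand is monotone in $\lambda$ and in $x$. Therefore
\begin{equation}\label{riemann}
\Phi_\Gamma^{L,m,\theta}(a)\to\Phi_\Gamma(a)\qquad(L\to\infty),
\end{equation}
uniformly for $L^2\le m\le\infty$ and bounded $(\Gamma,a)$. We also recall that the densities $\varphi_P,\varphi_Q$ of $N(0,P)$ and $N(0,Q)$ satisfy
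\begin{equation}\label{gauss}
\int\varphi_P^{1-s}\varphi_Q^{s}=\left(\frac{(\det P)^s(\det Q)^{1-s}}{\det(sP+(1-s)Q)}\right)^{1/2}.
\end{equation}
In the rest of this section, $\theta=0$ and $m=L^2$.

\subsection{The initial-noise adjusted statistics}
The observations need not have any moments, so we transform them first. Fix a dense sequence $\omega_1,\omega_2,\dots$ in $\R^d$ with $|\omega_i|\le i$. Put $K=\lceil\log n\rceil$ and
\[
\ee(y):=\big(\cos(\omega_i^\top y),\,\sin(\omega_i^\top y)\big)_{i\le K}\in\R^{2K}.
\]
Let $G=\E[\nabla\ee(v_0)]$, a $2K\times d$ matrix, and let $H$ be the covariance matrix of $\ee(v_0)$. We define
\[
A=(H+K^{-1}I_{2K})^{-1}G,\qquad U_n=A^\top G,\qquad V_n=A^\top HA .
\]
Both $U_n$ and $V_n$ are symmetric $d\times d$ matrices.

\begin{lemma}\label{score}
We have $U_n\to\I$ and $V_n\to\I$. In particular, $\Gamma_n:=U_nV_n^{-1}U_n\to\I$.
\end{lemma}

\begin{proof}
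Let $\psi=-(\nabla f/f)(v_0)$ and $\bar\ee=\ee(v_0)-\E[\ee(v_0)]$. Then $\E[\psi]=0$ and $\E[\psi\psi^\top]=\I$, and integration by parts gives $G=\E[\bar\ee\psi^\top]$. Thus $A$ minimizes
\[
\E|\psi-A^\top\bar\ee|^2+K^{-1}|A|^2 .
\]
Our sines and cosines span a dense subspace of $L^2(f)$, by the uniqueness theorem for Fourier transforms. So the minimum tends to zero, and $A^\top\bar\ee\to\psi$ in $L^2$. It remains to note that $U_n=\E[A^\top\bar\ee\,\psi^\top]$ and that $V_n$ is the covariance matrix of $A^\top\bar\ee$.
\end{proof}

For a block of data $y_0,\dots,y_{N-1}$, define $\hat G,\hat H,\hat A,\hat U,\hat V$ by the same formulas, with the law of $v_0$ replaced by the empirical law of the block. With $u_j=\hat A^\top\ee(y_j)$, we put, for $l=1,\dots,m$,
\begin{align*}
z_l&:=\sqrt{\frac2N}\sum_{j=0}^{N-1}\cos\Big(\frac{l\pi(j+\frac12)}N\Big)u_j\\
&\phantom{:}=\frac{-1}{2\sin\frac{l\pi}{2N}}\sum_{j=1}^{N-1}\sqrt{\frac2N}\sin\Big(\frac{jl\pi}N\Big)(u_j-u_{j-1}).
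\end{align*}
The last sum is the sine transform of \cite[Section 4]{ANW}, applied to the increments of $u$. A common shift of the $y_j$ multiplies all $\ee(y_j)$, $\hat G$ and $\hat A$ by one orthogonal matrix. Hence \emph{the statistic $(z,\hat U,\hat V)$ is shift invariant}. This matters because every block begins at an unknown level, seen only through noise.

\begin{lemma}\label{blockclt}
Let $a\in\K$ and $y_j=N^{-1/2}La^{1/2}w(j/N)+v_j$, where $w$ is a standard Wiener process independent of the noise. Let $\zeta_1,\dots,\zeta_m$ be independent with
\[
\zeta_l\sim N(0,V_n+\lambda_l^{-2}U_naU_n).
\]
Then the bounded Lipschitz distance between the laws of $(z,\hat U,\hat V)$ and $(\zeta,U_n,V_n)$ tends to zero, uniformly in $a$ and $f$.
\end{lemma}

\begin{proof}
Write $O_*$ for a term whose $L^p$ norm, for each $p<\infty$, is at most $CK^CN^{-1/2}$, with $C$ independent of $a$ and $f$. The map $\ee$, its first two derivatives, and the inverse matrices in $A$ and $\hat A$ are bounded by $CK^C$. Hence $\hat G-G$ and $\hat H-H$ are $O_*$, and so are $\hat A-A$, $\hat U-U_n$ and $\hat V-V_n$.

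The vectors $(c_{lj})_j:=(\sqrt{2/N}\cos(l\pi(j+\frac12)/N))_j$ are orthonormal and orthogonal to the constants. We expand $\ee(y_j)$ around $v_j$, and replace $\nabla\ee(v_j)$ by its mean $G$ and the Riemann sum by the integral. Each of these steps costs $O_*$, so that
\[
z_l=U_nLa^{1/2}\int_0^1\sqrt2\cos(l\pi u)\,w(u)\,\dd u+\sum_jc_{lj}A^\top\big(\ee(v_j)-\E[\ee(v_0)]\big)+O_* .
\]
Integration by parts shows that the integrals are independent with laws $N(0,(l\pi)^{-2}I_d)$. The sums, taken together for $l\le m$, are independent of $w$ and have covariance matrix $I_m\otimes V_n$. They consist of $N$ independent centered vectors in $\R^{md}$, each bounded by $CK^CN^{-1/2}$. The third absolute moments thus add up to at most $CK^CN^{-1/2}$, and Lindeberg's replacement argument completes the proof.
\end{proof}

\subsection{The trimmed likelihood function}
For $R\ge1$, let $\mathcal C_R$ be the set of triples $(z,U,V)$, with $U$ and $V$ symmetric, such that $|z|\le R$, $|U|\le R$ and $R^{-1}I_d\le V\le RI_d$. Choose a Lipschitz function $0\le\chi\le1$ which is $1$ on $\mathcal C_R$ and $0$ outside $\mathcal C_{2R}$. With $Q_l=V+\lambda_l^{-2}UaU$, put
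\[
\LL(a;z,U,V):=-\frac12\,\chi(z,U,V)\sum_{l=1}^m\big(\log\det Q_l+z_l^\top Q_l^{-1}z_l\big).
\]
This function of $(z,U,V)$ is bounded and Lipschitz, uniformly in $a\in\K$. For a path $a\in\A$, let $a_b$ be its average over $[t_b,t_{b+1}]$. The \emph{trimmed KS likelihood function} is
\[
\LL_n(a):=\sum_{b<B}\LL\big(a_b;(z,\hat U,\hat V)(Y^{[b]})\big).
\]

We say that $f$ is $(k,n)$-regular if $|\I|\le k$, $|U_n|\le k$ and $k^{-1}I_d\le V_n\le kI_d$. The following inequality is the key step. The summands of $\LL_n$ are bounded, so an approximation in conditional law on each block suffices to control an exponential moment.

\begin{proposition}\label{key}
For each $k\in\mathbb N$ there are $L$, $R$ and $\delta>0$ with the following property. For any $a,c\in\A$ there is $n_0$ such that
\[
\E\Big[e^{s(\LL_n(c)-\LL_n(a))};\ \|\Sigma-a\|_1\le\delta\Big]\le\exp\Big\{-\sqrt n\Big(D_s^{\Gamma_n}(a,c)-\frac1k\Big)\Big\}
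\]
for all $n\ge n_0$, $s\in[0,1]$, $X\in\X$ and all $(k,n)$-regular $f$.
\end{proposition}

\begin{proof}
All estimates below are uniform in $s$, $X$ and $f$. By \eqref{riemann}, we can choose $L$ such that $L^{-1}\log2\le1/(5k)$ and
\[
|\Phi^{L,m,0}_\Gamma-\Phi_\Gamma|\le1/(10k)\quad\text{on $\K$, whenever }|\Gamma|\le k^3 .
\]
Abbreviate $\Phi^L=\Phi^{L,m,0}_{\Gamma_n}$. By \eqref{gauss}, the Hellinger integral of order $s$ between the laws of $\zeta$ for $a_b$ and for $c_b$ is
\[
\rho_b=\exp\Big\{-L\Big(\Phi^L\big(sa_b+(1-s)c_b\big)-s\Phi^L(a_b)-(1-s)\Phi^L(c_b)\Big)\Big\}.
\]
It is bounded below by some $\rho_*>0$ depending only on $k,L,\kappa,d$. Choose $R\ge k$ such that $\PP(|\zeta|>R)\le\rho_*/4$ for all matrices in $\K$.

Let $\Xi_b$ be the $b$-th summand of $\LL_n(c)-\LL_n(a)$. There is a constant $M_0$, independent of $a$ and $c$, with $|\Xi_b|\le M_0$. Take $M_1$ with $e^{M_0-M_1}\le\rho_*/4$. For $\beta>0$, put
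\[
E_b=\Big\{\frac nN\int_{t_b}^{t_{b+1}}|\Sigma_t-a_b|\,\dd t\le\beta\Big\},\qquad\mathcal G_b=\F_{t_b}\vee\sigma(v_i:i<bN).
\]
We claim that, for a suitable $\beta$ and all large $n$,
\begin{equation}\label{onestep}
\E\big[\exp(s\Xi_b-M_11_{E_b^c})\,\big|\,\mathcal G_b\big]\le2\rho_b .
\end{equation}

The contribution of $E_b^c$ is at most $\rho_*/4$. To treat $E_b$, we write
\begin{align*}
X^{(b)}-La_b^{1/2}w_b={}&Z^{(b)}+\Big(\frac N{\sqrt n}-L\Big)a_b^{1/2}w_b\\
&+\sqrt N\int_{t_b}^{t_b+\,\cdot\,N/n}(\Sigma_t^{1/2}-a_b^{1/2})\,\dd W_t .
\end{align*}
Nonnegative matrices satisfy $|P^{1/2}-Q^{1/2}|^2\le C|P-Q|$, so the last term has quadratic variation at most $CL^2\beta$ on $E_b$. We stop it at that level and use Doob's inequality. Together with the definition of $\X$, this gives
\begin{multline}\label{couple}
\E\big[1_{E_b}\big(1\wedge\|X^{(b)}-La_b^{1/2}w_b\|_\infty\big)\,\big|\,\mathcal G_b\big]\\
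\le(L+1)\gamma(N/n)+Cn^{-1/2}+CL\sqrt\beta .
\end{multline}
Condition first on $\F_1\vee\mathcal G_b$ and apply \eqref{tv}. We see that replacing $X^{(b)}$ by $La_b^{1/2}w_b$ in the observations changes $\E[1_{E_b}e^{s\Xi_b}|\mathcal G_b]$ by at most $2\sqrt k\,e^{M_0}$ times the right side of \eqref{couple}. We choose $\beta$ so that this is at most $\rho_*/4+o(1)$.

After the replacement, we drop $1_{E_b}$. By shift invariance, the statistic of the block is now independent of $\mathcal G_b$, and Lemma \ref{blockclt} applies to it. Since $e^{\chi x}\le e^x+1_{\{\chi<1\}}$, the expectation of $e^{s\Xi_b}$ is at most $\rho_b+\rho_*/4+o(1)$. Adding up proves \eqref{onestep}.

The exponent in \eqref{onestep} is $\mathcal G_{b+1}$-measurable, so the inequality can be iterated. The block averages of $a$ converge to $a$ in $L^1$. Hence, on $\{\|\Sigma-a\|_1\le\delta\}$ and for large $n$, at most $2\delta\sqrt n/(L\beta)$ of the events $E_b$ fail. We choose $\delta$ with $2M_1\delta/(L\beta)\le1/(5k)$. The expectation in the statement is then at most
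\[
e^{\sqrt n/(5k)}\prod_{b<B}2\rho_b\le\exp\Big\{-\sqrt n\Big(D_s^{\Gamma_n}(a,c)-\frac3{5k}-o(1)\Big)\Big\},
\]
where we used $LB/\sqrt n\to1$ and the $L^1$ convergence of the block averages of $a$ and $c$.
\end{proof}

\subsection{The estimator}
For $k>1/\ve$, take $L,R,\delta$ from Proposition \ref{key}. We decrease $\delta$ so that $r$ and $\Psi$ vary by at most $1/k$ over an $L^1$ distance $\delta$, and we fix a finite $\delta$-net $\A_k\subset\A$. Call $a\in\A_k$ a \emph{winner} if
\[
\LL_n(a)+\sqrt n\,r(a)>\LL_n(c)+\sqrt n\,r(c)
\]
for every $c\in\A_k$ with $(a,c)\in\mathcal P_{\ve-1/k}$. Let $T_{n,k}$ be the coordinatewise midrange of $\Psi$ over the winners, or $0$ if there is none. Two winners cannot form a pair in $\mathcal P_{\ve-1/k}$, and so
\begin{equation}\label{win}
|T_{n,k}-\Psi(a)|_\infty<\ve-1/k\quad\text{for every winner }a .
\end{equation}
Choose $n_k$ so that, for $n\ge n_k$, Proposition \ref{key} applies to all pairs in $\A_k$ and $(\#\A_k)^2\le e^{\sqrt n/k}$. For large $n$, we define
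\[
T_n^*:=T_{n,k(n)},\qquad k(n):=\max\{k\le n:n_k\le n\}\to\infty .
\]
None of these choices involves $f$. Put
\[
\Delta(\I,\ve):=\min_{(a,c)\in\mathcal P_\ve}\ \max_{0\le s\le1}\big\{D_s^\I(a,c)-(1-s)r(a)-sr(c)\big\}.
\]

\begin{proposition}\label{upper}
For every $f$ satisfying \eqref{fisher}, we have
\[
\sup_{X\in\X}\E\Big[e^{\sqrt n\,r(\Sigma)};\ |T_n^*-\Psi(\Sigma)|_\infty\ge\ve,\ \Sigma\in\A\Big]\le e^{-\sqrt n\,(\Delta(\I,\ve)-o(1))}.
\]
\end{proposition}

\begin{proof}
Write $k=k(n)$. By Lemma \ref{score}, $f$ is $(k,n)$-regular for large $n$. On the event in question, take $a\in\A_k$ with $\|\Sigma-a\|_1\le\delta$. By \eqref{win}, $a$ is not a winner. Hence
\[
\LL_n(c)-\LL_n(a)\ge\sqrt n\,\big(r(a)-r(c)\big)
\]
for some $c\in\A_k$ with $(a,c)\in\mathcal P_{\ve-1/k}$. By Markov's inequality and Proposition \ref{key}, this pair contributes at most
\[
\exp\Big\{\sqrt n\Big((1-s)r(a)+sr(c)-D_s^{\Gamma_n}(a,c)+\frac2k\Big)\Big\}
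\]
for every $s\in[0,1]$. Summing over the pairs gives the bound $\exp\{-\sqrt n(\Delta(\Gamma_n,\ve-1/k)-3/k)\}$. Finally, $\Delta$ is lower semicontinuous, because $\A$ is compact and $D_s^\Gamma(a,c)$ is jointly continuous. We conclude by Lemma \ref{score}.
\end{proof}

\begin{remark}
Several ingredients are classical. Sine transforms of returns appear in \cite{CC}, and on blocks in \cite{R}. Adaptation to an unknown density goes back to \cite{St}, and the recovery of the score from trigonometric moments to \cite{FM}. Estimators built from pairwise tests are found in \cite{Hu,Bi}. A general theory of large deviation efficiency is given in \cite{PS}.
\end{remark}

\section{Optimality of the exponents}\label{sec:conv}

In Section \ref{sec:KS} we discarded the level of each block. We now give the statistician the exact values of $X$ at both ends of each block. In the limit, the two experiments have the same eigenvalues $\lambda_l^{-2}$, and they differ by one Gaussian vector per block. The idea of enclosing the experiment between two with independent blocks comes from \cite{GJ}.

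\subsection{The local experiment}
For later use, we allow a more general noise in this subsection. A \emph{regular channel} is a family of densities $f(y|x)$, $x\in\R^d$, with respect to a $\sigma$-finite measure, such that $x\mapsto\sqrt{f(\cdot|x)}$ is continuously differentiable in $L^2$ with bounded derivative. Its Fisher information $\I(x)$ is continuous, and \eqref{hell} and \eqref{tv} hold with $\sup_x|\I(x)|$ in place of $|\I|$. Additive noise satisfying \eqref{fisher} is a regular channel.

For a probability measure $\mu$ on $C([0,1];\R^d)$, put $f_N(y|x,\mu)=\int f_N(y|x,g)\,\mu(\dd g)$. With an auxiliary Wiener process $\widetilde W$, let
\[
\Lambda_x(g):=\exp\Big(\int_0^1g^\top\I(x)^{1/2}\,\dd\widetilde W-\frac12\int_0^1g^\top\I(x)g\,\dd u\Big).
\]
This is the likelihood ratio of the experiment
\begin{equation}\label{white}
\dd y(u)=\I(x)^{1/2}g(u)\,\dd u+\dd\widetilde W_u,\qquad0\le u\le1 .
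\end{equation}

\begin{lemma}\label{local}
Let $x_N\to x$, let $h_N\to h$ in $C([0,1];\R^d)$, and let $\mu_N^i\to\mu^i$ weakly for $i=1,2$. Under $f_N(\cdot|x_N,h_N)$ we have, jointly in law,
\[
\frac{f_N(\cdot|x_N,\mu_N^i)}{f_N(\cdot|x_N,h_N)}\to\int\Lambda_x(g-h)\,\mu^i(\dd g),\qquad i=1,2 .
\]
\end{lemma}

\begin{proof}
As $(x',\delta)\to(x,0)$, we have
\[
\sqrt{f(\cdot|x'+\delta)}-\sqrt{f(\cdot|x')}=\delta^\top\nabla_x\sqrt{f(\cdot|x)}+o(|\delta|)\quad\text{in }L^2 .
\]
By local asymptotic normality for independent observations \cite[Chapter II]{IH}, the ratios $f_N(\cdot|x_N,g)/f_N(\cdot|x_N,h_N)$ therefore converge jointly to $\Lambda_x(g-h)$, for any finitely many continuous $g$. This proves the claim for fixed measures with finite support.

By \eqref{tv} and its analogue for \eqref{white}, both sides are Lipschitz maps from the measure into $L^1$, uniformly in $N$, for the Wasserstein distance with cost $1\wedge\|g-g'\|_\infty$. This distance metrizes weak convergence, and the finitely supported measures are dense.
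\end{proof}

Suppose that $g$ in \eqref{white} is $La^{1/2}$ times a Wiener process or a Brownian bridge. Then the coefficients of $\dd y$ in the Karhunen--Lo\`eve basis $\sqrt2\sin((l-\theta)\pi u)$ are independent, with laws
\begin{equation}\label{KL}
N\big(0,\ I_d+\lambda_l^{-2}\I(x)^{1/2}a\,\I(x)^{1/2}\big),\qquad l\ge1 .
\end{equation}
Here $\theta=\frac12$ for the Wiener process and $\theta=0$ for the bridge.

\subsection{The R\'enyi divergences}
We return to additive noise.

\begin{proposition}\label{renyi}
For $a,c\in\A$ and $0<s<1$, we have
\[
\lim_{n\to\infty}\frac1{\sqrt n}\log\int(p_n^a)^{1-s}(p_n^c)^s\,\dd y=-D_s^\I(a,c).
\]
\end{proposition}

\begin{proof}
Put $\Xi=\LL_n(c)-\LL_n(a)$. By H\"older's inequality, the integral is at most
\[
\E_a[e^{s\Xi}]^{1-s}\,\E_c[e^{-(1-s)\Xi}]^s .
\]
Since $D_{1-s}(c,a)=D_s(a,c)$, Proposition \ref{key} and Lemma \ref{score} give the upper bound on letting $k\to\infty$.

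For the lower bound, recall that additional data can only decrease a Hellinger integral. We extend $a$ and $c$ by $I_d$ beyond time $1$, complete the last block, and reveal all $X_{t_b}$. The data then consist of the independent pairs
\[
\big(X^{(b)}(1),\ Y^{[b]}-X_{t_b}\big),\qquad0\le b\le B .
\]
Under $\PP_a$, the path $X^{(b)}$ is a Gaussian martingale with covariance
\[
\alpha_b(u)=\frac{N^2}n\int_0^ua(t_b+u'N/n)\,\dd u' .
\]
Define $\alpha_b'$ from $c$ in the same way. For large $n$, all these functions belong to the set $\mathcal S$ of Lipschitz $\alpha$ with $\alpha(0)=0$ and $(2\kappa)^{-1}I_d\le\dot\alpha\le\kappa L^2I_d$. This set is compact in the uniform norm.

A Gaussian martingale $g$ with covariance $\alpha\in\mathcal S$, conditioned on $g(1)=\eta$, has the law $\mu_{\alpha,\eta}$ of $g+\alpha(\cdot)\alpha(1)^{-1}(\eta-g(1))$. This law is weakly continuous in $\alpha$. The Hellinger integral of the $b$-th pair is $\rho_N(\alpha_b,\alpha_b')$, where
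\[
\rho_N(\alpha,\alpha')=\iint\big\{\varphi_{\alpha(1)}(\eta)f_N(y|0,\mu_{\alpha,\eta})\big\}^{1-s}\big\{\varphi_{\alpha'(1)}(\eta)f_N(y|0,\mu_{\alpha',\eta})\big\}^s\dd y\,\dd\eta .
\]
If $(\alpha_N,\alpha_N')\to(\alpha,\alpha')$ in $\mathcal S^2$, then Lemma \ref{local} with $h_N=0$ and Fatou's lemma give
\begin{equation}\label{fatou}
\liminf_{N\to\infty}\rho_N(\alpha_N,\alpha_N')\ge\rho(\alpha,\alpha')>0 .
\end{equation}
Here $\rho$ is the Hellinger integral for the observation of $g(1)$ and \eqref{white}, which is positive because $\Lambda_0>0$. By compactness, $\rho_N$ is bounded away from zero on $\mathcal S^2$, uniformly for large $N$.

Let $t$ be a Lebesgue point of $a$ and $c$. Along the blocks containing $t$, the covariances converge to $uL^2a_t$ and $uL^2c_t$. For these limits, both conditional laws are Brownian bridges with the same mean $u\eta$. By \eqref{KL} and \eqref{gauss}, the quantity $-\log\rho$ is therefore $L$ times the Jensen gap of $\Phi_\I^{L,\infty,0}$ at $(a_t,c_t)$, plus the contribution of $g(1)$. The latter is bounded by a constant depending only on $\kappa$ and $d$.

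We write $n^{-1/2}\sum_b\log\rho_N(\alpha_b,\alpha_b')$ as $\sqrt n/N$ times an integral in $t$, whose integrand is bounded. Then \eqref{fatou}, Fatou's lemma and \eqref{riemann} show that its lower limit is at least $-D_s^\I(a,c)-\epsilon_L$, where $\epsilon_L\to0$ as $L\to\infty$.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{minimax}}\label{sec:proof}
We use the tilting argument of Chernoff \cite{Ch}. Fix $(a,c)\in\mathcal P_\ve$ and write $D(s)=D_s^\I(a,c)$. This function is smooth and concave on $[0,1]$, and it vanishes at both ends. Its tangent at $s$ takes the values
\[
\tau_0(s)=D(s)-sD'(s),\qquad\tau_1(s)=D(s)+(1-s)D'(s)
\]
at $0$ and $1$.

For $0<s<1$, let $p_{n,s}$ be the probability density proportional to $(p_n^a)^{1-s}(p_n^c)^s$. Apply Proposition \ref{renyi} at orders slightly above and below $s$. Markov's inequality then shows that $n^{-1/2}\log(p_n^c/p_n^a)\to-D'(s)$ in $p_{n,s}$-probability. So, with $p_{n,s}$-probability tending to one,
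\[
p_n^a=p_{n,s}\,e^{-\sqrt n(\tau_0(s)+o(1))},\qquad p_n^c=p_{n,s}\,e^{-\sqrt n(\tau_1(s)+o(1))}.
\]
No value of an estimator $T_n$ is at distance less than $\ve$ from both $\Psi(a)$ and $\Psi(c)$. Hence, uniformly in $T_n$,
\begin{multline}\label{two}
e^{\sqrt n\,\tau_0(s)}\,\PP_a\big(|T_n-\Psi(a)|_\infty\ge\ve\big)\\
+e^{\sqrt n\,\tau_1(s)}\,\PP_c\big(|T_n-\Psi(c)|_\infty\ge\ve\big)\ge e^{-o(\sqrt n)} .
\end{multline}

We prove Theorem \ref{main}. Condition (ii) says that $\Delta(\I,\ve)\ge0$, so it implies (iii) by Proposition \ref{upper}. Clearly (iii) implies (i). Suppose that (ii) fails for the pair $(a,c)$. Then $D(s)-(1-s)r(a)-sr(c)$ has a negative maximum on $[0,1]$, say at $s_0$. Its tangent at $s_0$ does not exceed this maximum on $[0,1]$, and so $\tau_0(s_0)<r(a)$ and $\tau_1(s_0)<r(c)$. By continuity, both inequalities hold at some $s\in(0,1)$. Now \eqref{two} rules out (i).

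The upper bound in Theorem \ref{minimax} is Proposition \ref{upper} with $r\equiv0$. For the lower bound, take a pair attaining $\mathcal E(\ve)$ and a maximizer $s\in(0,1)$ of $D$. Then $\tau_0(s)=\tau_1(s)=\mathcal E(\ve)$, and \eqref{two} applies. \qed

\section{The entropy of the observations}\label{sec:ent}

\subsection{A Shannon--McMillan theorem}
In this section, $X$ is an arbitrary semi-martingale, and the classes $\X$ and $\A$ play no role. Given $\F_1$, the $Y_i$ are independent with densities $f(\cdot|X_{i/n})$ from a regular channel. This includes, for example, additive noise followed by rounding. We put
\[
f^X_n(y):=\prod_{i=0}^nf(y_i|X_{i/n}),\qquad p_n(y):=\E[f_n^X(y)].
\]
Thus $p_n$ is the true likelihood, and $\log(f_n^X/p_n)(Y)$ is the information density between the path and the data.

\begin{tm}\label{SM}
For every semi-martingale and every regular channel,
\[
\frac1{\sqrt n}\log\frac{f_n^X(Y)}{p_n(Y)}\to\mathsf S:=\int_0^1\Phi_{\I(X_t)}(\Sigma_t)\,\dd t\quad\text{in probability}.
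\]
Moreover, there are sub-probability densities $q_n$, depending only on the channel, such that $\log p_n(Y)=\log q_n(Y)+o_\PP(\sqrt n)$ for every semi-martingale.
\end{tm}

For additive noise, $\mathsf S=S_\I(\Sigma)$. The second assertion says that knowledge of the law of $X$ does not improve the log-likelihood at the order $\sqrt n$.

\begin{remark}
The closest result is due to M.~Beiglb\"ock and M.~Zona \cite{BZ}, who build on the coding theorem of S.~Dereich \cite{De}. For a square integrable martingale observed with Gaussian noise, they compute the $\sqrt n$ term of the relative entropy with respect to a noisy Wiener process. In that setting, this amounts to the first assertion in the mean. Theorem \ref{SM} has a random limit, needs no moments, and covers all regular channels. For a parameter which is constant in time, the information is of order $\log n$ \cite{CB}.
\end{remark}

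\subsection{A law of large numbers for blocks}
Let $\sigma_b$ be the average of $\Sigma^{1/2}$ over $[t_{b-1},t_b]$, with $\sigma_0=0$. The step process $\sigma^n$ which equals $\sigma_b$ on $(t_b,t_{b+1}]$ is predictable, and it converges a.s.\ to $\Sigma^{1/2}$ in $L^2[0,1]$.

\begin{lemma}\label{tangent}
We have $B^{-1}\sum_{b<B}1\wedge\|X^{(b)}-L\sigma_bw_b\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
For $0<\delta\le1$, the canonical representation \cite[II.2.34]{JS} gives $Z=A^\delta+Z^c+M^\delta$. Here $A^\delta$ has finite variation, $M^\delta$ is the compensated sum of the jumps of size at most $\delta$, and $\tr\langle M^\delta\rangle_1\to0$ as $\delta\to0$. With $Q=\int(\Sigma^{1/2}-\sigma^n)\,\dd W+Z^c+M^\delta$, we have
\[
X^{(b)}-L\sigma_bw_b=Q^{(b)}+(A^\delta)^{(b)}+(N/\sqrt n-L)\sigma_bw_b .
\]
The last two terms are negligible, since $\sqrt N/B\to0$ and $N/\sqrt n\to L$. For $\eta,\beta>0$, Lenglart's inequality \cite[I.3.30]{JS} gives
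\[
\PP(\|Q^{(b)}\|_\infty>\eta)\le\frac{L^2\beta}{\eta^2}+\PP\Big(\tr\langle Q\rangle_{t_{b+1}}-\tr\langle Q\rangle_{t_b}\ge\frac{\beta N}n\Big).
\]
The proportion of blocks on which the last event occurs has upper limit at most $C\beta^{-1}\tr\langle M^\delta\rangle_1$. Indeed, $\sigma^n\to\Sigma^{1/2}$ in $L^2$, and the singular function $\langle Z^c\rangle$ has derivative zero almost everywhere. We average over $b$ and let $n\to\infty$, $\delta\to0$ and $\beta\to0$, in this order.
\end{proof}

Let $w$ be a standard Wiener process, and let $\mu(a,\xi)$ be the law of $\xi+La^{1/2}w$. For $M\ge1$, write $[x]_M=(-M)\vee(x\wedge M)$. We define
\[
\mathsf m_N(x,\sigma,a,\xi):=\E\left[\log\frac{f_N(y|x,L\sigma w)}{f_N(y|x,\mu(a,\xi))}\right]_M,
\]
where, given $w$, the vector $y$ has density $f_N(\cdot|x,L\sigma w)$. Lemma \ref{local}, applied for fixed $w$ along convergent sequences of arguments, shows that $\mathsf m_N$ converges locally uniformly to the continuous function $\E[\Theta]_M$, where
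\[
\Theta:=-\log\int\Lambda_x(g-L\sigma w)\,\mu(a,\xi)(\dd g).
\]
Since $\E[e^{-\Theta}]=1$, we have
\begin{equation}\label{trunc}
\E[\Theta\wedge M]\le\E[\Theta]_M\le\E[\Theta]+1 .
\end{equation}
Given $w$, the mean of $\Theta$ is a Gaussian relative entropy. We compute it in the basis used for \eqref{KL}, with $\theta=\frac12$ and $\I=\I(x)$, and obtain
\begin{equation}\label{mean}
\E[\Theta]=L\Phi_\I^{L,\infty,1/2}(a)+\tr\big(P(\sigma^2-a)\big)+\vartheta,
\end{equation}
where $0\le\vartheta\le\frac12\xi^\top\I\xi$ and
\[
P=\frac12\sum_{l\ge1}\I^{1/2}\big(\lambda_l^2I_d+\I^{1/2}a\,\I^{1/2}\big)^{-1}\I^{1/2}.
\]
We have $\sum_l(\lambda_l^2+u)^{-1}\le L/(2\sqrt u)$ for $u>0$. If $a=a'+\eta I_d$ with $a'\ge0$ and $\eta>0$, it follows that $0\le P\le CL\eta^{-1/2}I_d$, and hence
\begin{equation}\label{slope}
\tr\big(P(\sigma^2-a)\big)\le CL\eta^{-1/2}|\sigma^2-a'| .
\end{equation}

For $\F_{t_b}$-measurable $a_b\ge0$ and $\xi_b$, we put, with $0/0=0$,
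\[
\Theta_b(y):=\log\frac{f_N(y^{[b]}|X_{t_b},L\sigma_bw_b)}{f_N(y^{[b]}|X_{t_b},\mu(a_b,\xi_b))}.
\]
Let $\Theta_b=\Theta_b(Y)$. We define $\Theta_b'$ in the same way, with $X^{(b)}$ in place of $L\sigma_bw_b$.

\begin{lemma}\label{lln}
We have
\[
\frac1B\sum_{b<B}\big([\Theta_b]_M-\mathsf m_N(X_{t_b},\sigma_b,a_b,\xi_b)\big)\to0
\]
in probability. The same holds for $\Theta_b'$.
\end{lemma}

\begin{proof}
Given $\F_1$, the $[\Theta_b]_M$ are bounded and independent, so we may replace them by their conditional means. By \eqref{tv} and Lemma \ref{tangent}, these means may be computed under $f_N(\cdot|X_{t_b},L\sigma_bw_b)$. The summands then become bounded martingale differences for $\{\F_{t_b}\}$, which proves the first claim.

Let $\varrho_b$ be the numerator in $\Theta_b$ divided by the one in $\Theta_b'$. Then $|[\Theta_b]_M-[\Theta_b']_M|\le4M|\varrho_b-1|$. The conditional mean of $|\varrho_b-1|$ given $\F_1$ is bounded by \eqref{tv}, so the second claim follows from Lemma \ref{tangent}.
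\end{proof}

\subsection{Proof of Theorem \ref{SM}}
For any sub-probability density $q_n$ we have $\E[q_n(Y)/p_n(Y)]\le1$, so that $\log q_n(Y)\le\log p_n(Y)+O_\PP(1)$. It is therefore enough to prove
\begin{equation}\label{goal}
\frac1{\sqrt n}\log\frac{f_n^X(Y)}{p_n(Y)}\ge\mathsf S-o_\PP(1),\qquad\frac1{\sqrt n}\log\frac{f_n^X(Y)}{q_n(Y)}\le\mathsf S+o_\PP(1)
\end{equation}
for a suitable $q_n$.

\medskip\noindent{\it Step 1: the first inequality.}
Take $a_b=\sigma_b^2$ and $\xi_b=0$, and put
\[
\Pi(y)=\prod_{b<B}\tfrac12\big(1+e^{\Theta_b(y)}\big).
\]
For fixed $y$, the $b$-th factor is $\F_{t_{b+1}}$-measurable, and its conditional mean given $\F_{t_b}$ is at most one. Hence
\[
\E\Big[\Pi(Y)\frac{p_n(Y)}{f_n^X(Y)}\Big]\le\int p_n(y)\,\E[\Pi(y)]\,\dd y\le1 .
\]
It follows that
\[
\log\frac{f_n^X(Y)}{p_n(Y)}\ge\sum_{b<B}[\Theta_b]_M-B\log2-O_\PP(1).
\]
By Lemma \ref{lln} and bounded convergence, the sum divided by $B$ converges to the time integral of $\E[\Theta]_M$, evaluated at $(X_t,\Sigma_t^{1/2},\Sigma_t,0)$. We let $M\to\infty$ and use \eqref{trunc} and \eqref{mean}. This gives the lower bound
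\[
\int_0^1\Phi_{\I(X_t)}^{L,\infty,1/2}(\Sigma_t)\,\dd t-\frac{\log2}L .
\]
Now let $L\to\infty$, using \eqref{riemann} and Fatou's lemma.

\medskip\noindent{\it Step 2: construction of $q_n$.}
Logarithms of likelihood ratios need not be integrable for a regular channel, so we provide a second code for exceptional blocks. It is a mixture over binary trees, in the spirit of \cite{WST}.

The blocks $0,\dots,B$ are the nodes of level $0$. The children of a node are its two halves, whose sizes differ by at most one. A singleton has itself as its only child. A node $J$ of level $\ell$ thus satisfies $\#J-1\le2^{-\ell}N$. Put $\mathbb L_\ell=2^{-\ell}N^{-1/2}\mathbb Z^d$, and let $\varpi(j)$ be the probability on $\mathbb Z^d$ proportional to $(1+|j|)^{-d-1}$.

Give block $b$ a label $x\in\mathbb L_0$, and run the following random procedure. A labelled node of level $\ell$ becomes a leaf with probability $\frac12$. Otherwise it is split, and each child receives the label of its parent plus $2^{-\ell-1}N^{-1/2}j$, with an independent $j\sim\varpi$. If the procedure stops, each observation is drawn from the channel at the label of its leaf. This defines a sub-probability density $\mathsf t_b(\cdot|x)$.

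Let $a=a'+\eta I_d$, where $\eta>0$ is rational and $a'\ge0$ is a step function with rational values and break points. With $a_b=a(t_b)$ and $x_{-1}=0$, put
\begin{align*}
q_n^{L,a}(y)=\sum_{x_0,\dots,x_B\in\mathbb L_0}\ \prod_{b=0}^B&\varpi\big(\sqrt N(x_b-x_{b-1})\big)\\
&\times\frac{f_N(y^{[b]}|x_b,\mu(a_b,0))+\mathsf t_b(y^{[b]}|x_b)}2 ,
\end{align*}
where the term $f_N$ is omitted for $b=B$. Let $q_n$ be a mixture of these countably many densities with fixed positive weights. Then $\log q_n\ge\log q_n^{L,a}-O(1)$ for each $(L,a)$.

\medskip\noindent{\it Step 3: the ordinary blocks.}
For a node $J$, let $o_J$ be the oscillation of $X$ on the interval $[\min J/n,(\max J+1)/n]\cap[0,1]$. Let $\mathsf O_\ell$ be the sum of $o_J^2$ over the nodes of level $\ell$. The process $X$ is the sum of a process of finite variation and a locally square integrable martingale. By stopping and Doob's inequality, for each $\delta>0$ there is $\Omega_\delta\in\F_1$ such that
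\begin{equation}\label{osc}
\PP(\Omega_\delta)\ge1-\delta,\qquad\sup_{n,L,\ell}\E[\mathsf O_\ell;\Omega_\delta]<\infty .
\end{equation}

For $J$ of level $\ell$, let $x_J$ be a point of $\mathbb L_\ell$ nearest to $X_{\min J/n}$. In $q_n^{L,a}(Y)$ we keep only the term in which the blocks have these labels. This corresponds to $\xi_b=\sqrt N(x_b-X_{t_b})$, and $|\xi_b|\le\sqrt d$. By Jensen's inequality, the factors $\varpi$ and $\frac12$ contribute at most
\begin{equation}\label{labels}
CB\big(1+\log(1+N\mathsf O_0/B)\big)+O_\PP(\log n)
\end{equation}
to $\log(f_n^X/q_n^{L,a})(Y)$.

Call $b$ \emph{exceptional} if $b=B$ or $\Theta_b'>M$. On the other blocks we keep the term $f_N$. Their contribution is at most $\sum_{b<B}[\Theta_b']_M$. By Lemma \ref{lln} and \eqref{trunc}--\eqref{slope},
\begin{multline}\label{ordinary}
\frac1{\sqrt n}\sum_{b<B}[\Theta_b']_M\\
\le\int_0^1\Big(\Phi_{\I(X_t)}^{L,\infty,1/2}(a_t)+C\eta^{-1/2}|\Sigma_t-a_t'|\Big)\dd t+\frac CL+o_\PP(1),
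\end{multline}
where $C$ does not depend on $M$, $L$ or $a$. The negative part of $\Theta_b'$ has mean at most $\E[e^{-\Theta_b'}]\le1$, and the number $B_*$ of exceptional blocks satisfies
\[
M(B_*-1)\le\sum_{b<B}\big([\Theta_b']_M+(\Theta_b')^-\big).
\]
Thus, for any $\ell_0\ge1$ and $\delta>0$, we can choose $M$ so that
\begin{equation}\label{few}
\limsup_{n\to\infty}\PP\big(B_*>4^{-\ell_0}\sqrt n\big)\le\delta .
\end{equation}

\medskip\noindent{\it Step 4: the exceptional blocks.}
Call a node $J$ of level $\ell$ \emph{bad} if
\[
\prod_{i\in J}\frac{f(Y_i|x_J)}{f(Y_i|X_{i/n})}<\frac14 .
\]
In that case the square root of this ratio differs from $1$ by more than $\frac12$. So \eqref{hell} gives
\[
\PP(J\text{ is bad}\,|\,\F_1)\le C\sum_{i\in J}|X_{i/n}-x_J|^2\le C\big(2^{-\ell}No_J^2+4^{-\ell}\#J/N\big).
\]
By \eqref{osc}, the expected number of bad nodes of level $\ell$ on $\Omega_\delta$ is at most $C'2^{-\ell}\sqrt n$. Here and below, $C'$ may depend on $L$ and $\delta$, but not on $\ell_0$, $M$ or $n$. In particular, there are a.s.\ finitely many bad nodes.

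On an exceptional block we keep one term of $\mathsf t_b$. It is the tree with labels $x_J$ which splits every node of level less than $\ell_0$, and after that splits exactly the bad nodes which it reaches. No leaf is bad. Hence a split node $J$ of level $\ell$, together with the labels of its children and the factors of those children that are leaves, contributes at most $C(1+\ell+\sqrt No_J)$.

Let $s_\ell$ be the total number of split nodes of level $\ell$. The exceptional blocks then contribute at most
\[
C\sum_{\ell\ge0}\big((1+\ell)s_\ell+\sqrt{s_\ell N\mathsf O_\ell}\big).
\]
On $\Omega_\delta\cap\{B_*\le4^{-\ell_0}\sqrt n\}$, the expectation of $s_\ell$ is at most $C'2^{-(\ell\vee\ell_0)}\sqrt n$. By the Cauchy--Schwarz inequality, the expectation of the last display on this event is at most
\[
C'\sqrt n\sum_{\ell\ge0}(1+\ell)\,2^{-(\ell\vee\ell_0)/2}.
\]
The sum tends to zero as $\ell_0\to\infty$. The density $q_n^{L,a}$ depends neither on $\ell_0$ nor on $M$. In view of \eqref{few}, the exceptional blocks therefore add only $o_\PP(\sqrt n)$ to the bounds of Step 3.

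Finally, let $L\to\infty$. The term \eqref{labels}, divided by $\sqrt n$, becomes negligible by \eqref{osc}. From \eqref{ordinary} and \eqref{riemann} we obtain, for each $(a',\eta)$,
\begin{multline*}
\frac1{\sqrt n}\log\frac{f_n^X(Y)}{q_n(Y)}\\
\le\int_0^1\Big(\Phi_{\I(X_t)}(a_t'+\eta I_d)+C\eta^{-1/2}|\Sigma_t-a_t'|\Big)\dd t+o_\PP(1).
\end{multline*}
The infimum of these countably many integrals is a.s.\ at most $\mathsf S$, as we see by letting $a'\to\Sigma$ in $L^1$ and then $\eta\to0$. Taking minima over increasing finite subfamilies proves the second inequality in \eqref{goal}. \qed

\section{Concluding Remark}\label{conc}
The functional \eqref{S} measures the information that noisy observations carry about a semi-martingale. Its Jensen gaps give the exact limits on the reliability of volatility estimation, and a KS likelihood reaches these limits. We have assumed equidistant sampling and conditionally independent noise. The estimator depends on $\ve$ and $r$ and searches over a net, and we have not addressed its computational cost. We do not know the minimax exponent when the compactness of $\A$ is dropped, so that the volatility may oscillate on the time scale $n^{-1/2}$.

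\begin{thebibliography}{99}

\bibitem{ANW} J.~Akahori, R.~Namba and A.~Watanabe, Volatility estimation from a view point of entropy, arXiv preprint, October 2024.

\bibitem{AB} R.~Altmeyer and M.~Bibinger, Functional stable limit theorems for quasi-efficient spectral covolatility estimators, \emph{Stochastic Process. Appl.} \textbf{125} (2015).

\bibitem{BZ} M.~Beiglb\"ock and M.~Zona, The Bass martingale as the maximum entropy martingale, arXiv:2612.46621.

\bibitem{BHMR} M.~Bibinger, N.~Hautsch, P.~Malec and M.~Rei\ss, Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency, \emph{Ann. Statist.} \textbf{42} (2014).

\bibitem{Bi} L.~Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{65} (1983).

\bibitem{Ch} H.~Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, \emph{Ann. Math. Statist.} \textbf{23} (1952).

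\bibitem{CB} B.~S.~Clarke and A.~R.~Barron, Information-theoretic asymptotics of Bayes methods, \emph{IEEE Trans. Inform. Theory} \textbf{36} (1990).

\bibitem{CC} G.~Curci and F.~Corsi, Discrete sine transform for multi-scale realized volatility measures, \emph{Quant. Finance} \textbf{12} (2012).

\bibitem{De} S.~Dereich, The coding complexity of diffusion processes under $L^p[0,1]$-norm distortion, \emph{Stochastic Process. Appl.} \textbf{118} (2008).

\bibitem{DGW} H.~Djellout, A.~Guillin and L.~Wu, Large and moderate deviations for estimators of quadratic variational processes of diffusions, \emph{Stat. Inference Stoch. Process.} \textbf{2} (1999).

\bibitem{FK} J.~Fan and D.~Kim, Robust high-dimensional volatility matrix estimation for high-frequency factor model, \emph{J. Amer. Statist. Assoc.} \textbf{113} (2018).

\bibitem{FLY} J.~Fan, Y.~Li and K.~Yu, Vast volatility matrix estimation using high-frequency data for portfolio selection, \emph{J. Amer. Statist. Assoc.} \textbf{107} (2012).

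\bibitem{FM} A.~Feuerverger and P.~McDunnough, On the efficiency of empirical characteristic function procedures, \emph{J. Roy. Statist. Soc. Ser. B} \textbf{43} (1981).

\bibitem{GJ} A.~Gloter and J.~Jacod, Diffusions with measurement errors. I. Local asymptotic normality, \emph{ESAIM Probab. Stat.} \textbf{5} (2001).

\bibitem{Hu} P.~J.~Huber, Robust confidence limits, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{10} (1968).

\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KO} S.~Kanaya and T.~Otsu, Large deviations of realized volatility, \emph{Stochastic Process. Appl.} \textbf{122} (2012).

\bibitem{KSK} N.~Kunitomo, S.~Sato and D.~Kurisu, \emph{Separating Information Maximum Likelihood Method for High-Frequency Financial Data}, Springer, 2018.

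\bibitem{O} R.~Okamoto, Limit theorems and bias correction for the initial-noise-adjusted SIML estimator, arXiv:2611.20543.

\bibitem{PS} A.~Puhalskii and V.~Spokoiny, On large-deviation efficiency in statistical inference, \emph{Bernoulli} \textbf{4} (1998).

\bibitem{R} M.~Rei\ss, Asymptotic equivalence for inference on the volatility from noisy observations, \emph{Ann. Statist.} \textbf{39} (2011).

\bibitem{St} C.~J.~Stone, Adaptive maximum likelihood estimators of a location parameter, \emph{Ann. Statist.} \textbf{3} (1975).

\bibitem{TWZ} M.~Tao, Y.~Wang and H.~H.~Zhou, Optimal sparse volatility matrix estimation for high-dimensional It\^o processes with measurement errors, \emph{Ann. Statist.} \textbf{41} (2013).

\bibitem{WST} F.~M.~J.~Willems, Y.~M.~Shtarkov and T.~J.~Tjalkens, The context-tree weighting method: basic properties, \emph{IEEE Trans. Inform. Theory} \textbf{41} (1995).

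\end{thebibliography}

\end{document}
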